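# Dimension-Free Bounds on Intersectional Fairness through Marginal Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can look fair along each of $d$ protected attributes and still treat their intersections unequally. Molina and Loiseau bound intersectional unfairness, with probability $1-\delta$, by the *sum* of the $d$ marginal unfairness terms plus a dependence penalty of order $\delta^{-1/2}$. We show that a classifier with $m$ classes needs only the $m-1$ largest marginal terms. For a binary classifier, the sum becomes a *maximum*. Our remainder is controlled by total correlations, does not depend on $d$, and grows logarithmically in $1/\delta$. We then prove that the number $m-1$ is optimal, and that the remainder is optimal simultaneously in the dependence, the confidence and the class imbalance, up to constants depending only on $m$. Finally, we derive a companion bound with small constants from an information inequality.

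## 1 Introduction

Fairness audits usually examine protected attributes one at a time, because most of their combinations are too rare to be measured. Such audits can miss discrimination against subgroups [2], which intersectional definitions of fairness are designed to capture [3]. It is therefore important to know what a marginal audit does guarantee.

Molina and Loiseau [1] give an answer in terms of independence. If the attributes are independent, both unconditionally and given the prediction, then the marginal unfairness terms add up. Their main result [1, Theorem 3.2] extends this to a high-probability bound for arbitrary distributions. That bound contains a sum over all attributes, and so does its Chernoff variant. It can diverge with $d$ even when the dependence and every marginal unfairness tend to zero. We therefore ask: *how many marginal disparities can really accumulate, and what is the exact price of dependence?*

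**Contributions:** We prove that only $m-1$ marginal disparities can accumulate, up to a remainder that does not involve $d$ (Theorem 3.2). The same theorem sharpens both bounds of [1, Theorem 3.2], so it is never weaker. We give a matching lower bound for each fixed $m$ (Theorem 3.3). We show that the variance-based dependence measure of [1] yields a dimension-free bound under a positivity condition, and cannot yield one in general (Proposition 3.4). Lastly, we show that nearly all the information that the attributes carry about the prediction lies in $m-1$ of them (Theorem 4.1).

**Further Related Works:** Other work on intersectionality studies the sample complexity of relaxed audits [4], significance-aware training [5], and mutual-information criteria [6, 7]. We are not aware of an earlier improvement of the bound of [1]. With exact independence and a binary prediction, the phenomenon we use is the classical rule of weak transitivity [8, 9]. Theorem 4.1 is a quantitative multi-class form of it. It is in the spirit of the Friedgut–Kalai–Naor theorem [10] and its extension [11], which also reduces many variables to two blocks. Our proofs borrow the likelihood decomposition of [1], the trace argument behind Welch's bound [12], and the first-passage argument of Hoffmann-Jørgensen [13]; see [14] for a version involving the largest summands. The functional $T$ of Appendix A is a relative of Sibson's information of order two [15].

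## 2 Setting and Known Bounds

### 2.1 Basic Setting

*Notational convention:* logarithms are natural, $[d]=\{1,\dots,d\}$, and $A_B=(A_k)_{k\in B}$.

The protected attributes $A=(A_1,\dots,A_d)$ take finitely many values, and we work on the product of their supports. The prediction $\hat Y$ takes $m\ge2$ values, with probabilities $\pi_y>0$ whose minimum is $\pi_{\min}$. Every joint law of $(A,\hat Y)$ comes from a deterministic classifier, since $\hat Y$ may be one of the features.

Let $P$ be the law of $A$, and $P_y$ its law given $\hat Y=y$. Let $Q$ and $Q_y$ be the products of their respective marginals. Set
$$
i_y=\log\frac{P_y}{P},\qquad L=\log\frac PQ,\qquad L_y=\log\frac{P_y}{Q_y},\qquad \ell_{k,y}(a_k)=\log\frac{\Pr(\hat Y=y\mid A_k=a_k)}{\pi_y}.
$$
With $\ell_y=\sum_k\ell_{k,y}=\log(Q_y/Q)$, we have on the support of $P_y$
$$
i_y=\ell_y+L_y-L. \tag{1}
$$

**Definition 2.1.** The *intersectional unfairness* is $u^*=\max_y(\max i_y-\min i_y)$, where the inner extrema range over groups of positive probability. The *marginal unfairness* of attribute $k$ for class $y$ is $u_k(y)=\max\ell_{k,y}-\min\ell_{k,y}$. We write
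$$
u^{(r)}=\max_y\ \max_{S\subseteq[d],\,|S|\le r}\ \sum_{k\in S}u_k(y).
$$

Thus $u^M:=u^{(1)}$ is the worst marginal unfairness, and $u_I:=u^{(d)}$ is the sum used in [1].

### 2.2 Probabilistic Unfairness

Let $A'$ be a conditionally independent copy of $A$ given $\hat Y$. Following [1], define
$$
U=|i_{\hat Y}(A)-i_{\hat Y}(A')|,\qquad \epsilon^*(\delta)=\min\{\epsilon\ge0:\Pr(U>\epsilon)\le\delta\}.
$$
The classifier is *$(\epsilon,\delta)$-probably intersectionally fair* when $\epsilon^*(\delta)\le\epsilon$.

The means of $L(A)$ and $L_{\hat Y}(A)$ are the total correlations $C(A)$ and $C(A\mid\hat Y)$. Denote their standard deviations by $\sigma$ and $\sigma_c$, and put
$$
s^*=(\sigma^{2/3}+\sigma_c^{2/3})^{3/2},\qquad \gamma=C(A)-C(A\mid\hat Y),\qquad \bar u=\max_y\Big\{\log\frac1{\pi_y}-\sum_k\min\ell_{k,y}\Big\}.
$$
Theorem 3.2 of [1] states that $\epsilon^*(\delta)\le\min\{\epsilon_1,\epsilon_2\}$, where
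$$
\epsilon_1=u_I+2s^*\sqrt{2/\delta},\qquad \epsilon_2=\bar u+\gamma+s^*\sqrt{2/\delta}.
$$

## 3 Measures of Independence and Optimal Bounds

We measure dependence with the Hellinger distance $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$:
$$
\eta=d_H(P,Q)+\Big(\sum_y\pi_y\,d_H(P_y,Q_y)^2\Big)^{1/2}.
$$
Since $d_H^2\le\mathrm{KL}$, we have
$$
\eta\le\tau:=\sqrt{C(A)}+\sqrt{C(A\mid\hat Y)}.
$$
Every upper bound below therefore also holds with $\tau$ in place of $\eta$.

### 3.1 Intersectional Unfairness with Exact Independence

When $\eta=0$, [1, Proposition 3.1] gives $u^*=u_I$. In fact, all but $m-1$ terms of this sum must vanish.

**Proposition 3.1.** *If $\eta=0$, then at most $m-1$ attributes are dependent on $\hat Y$, and $u^*=u^{(m-1)}\le(m-1)u^M$. For every $m$ there is such a distribution with $u^*=(m-1)u^M\in(0,\infty)$.*

*Sketch of proof.* Each attribute moves the posterior of $\hat Y$ within a space of dimension $m-1$. Together, the two independence assumptions force different attributes to move it in orthogonal directions. See Appendix B.1. ∎

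### 3.2 Dimension-Free Bounds on Probable Intersectional Fairness

Away from independence, the relevant scale is
$$
x(\eta,\delta,\pi)=\left(\frac{\eta^2}{\delta\,\max\{\pi,\delta\}}\right)^{1/4}.
$$

**Theorem 3.2.** *For every classifier and distribution, every class $y$ and every $z>0$,*
$$
\Pr\big(U>u^{(m-1)}+48mz\ \big|\ \hat Y=y\big)\le\frac{64\,m^4\,\eta^2}{\pi_y^2\,\sinh^4z}. \tag{2}
$$
*Moreover, for every $\delta\in(0,1]$ we have $\epsilon^*(\delta)\le\min\{\epsilon_0,\epsilon_1',\epsilon_2'\}$, where*
$$
\epsilon_0=u^{(m-1)}+48m\,\operatorname{arsinh}\!\big((2m)^{3/2}\,x(\eta,\delta,\pi_{\min})\big),
$$
$$
\epsilon_1'=u_I+(\sigma+\sigma_c)\sqrt{2/\delta},\qquad \epsilon_2'=\bar u+\gamma+(\sigma+\sigma_c)\sqrt{2/\delta-1}.
$$

*Sketch of proof.* Among any $m$ disjoint blocks of attributes, there are two whose amounts of information about $\hat Y$ have product $O(m^2\eta^2)$. This lets us cut $[d]$ into at most $m-1$ single attributes and at most $m$ nearly uninformative blocks. To exceed $u^{(m-1)}$ substantially, the log-likelihood ratio must make excursions in $m$ of these cells, or two excursions in one uninformative block. Both events have probability of order $\eta^2$. The complete proof is in Appendix B.2. ∎

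The main improvement is $\epsilon_0$. The other two terms are elementary. Because $\sigma+\sigma_c\le s^*$, they ensure that the theorem implies that of [1], with the penalty in $\epsilon_1$ at least halved.

For a binary classifier with class probabilities bounded away from zero, the theorem reads
$$
\epsilon^*(\delta)\le u^M+O\Big(\log\big(1+(\eta^2/\delta)^{1/4}\big)\Big).
$$
The gain can be unbounded. Let $\hat Y$ be a uniform sign, and let the $A_k$ be conditionally independent signs with mean $\theta\hat Y$, where $\theta=d^{-3/4}$ and $d\ge2$. Then
$$
\eta^2\le\chi^2(P\|Q)=\sum_{j\ge1}\binom d{2j}\theta^{4j}\le\cosh(d\theta^2)-1\le 1/d.
$$
For fixed $\delta$ we obtain $\epsilon_0=O(d^{-1/4})$, whereas $\epsilon_1$ and $\epsilon_2$ are both at least $d\theta=d^{1/4}$.

### 3.3 Optimality of the Remainder

Proposition 3.1 shows that $m-1$ marginal terms are needed, with coefficient one. The remainder is also of the right order.

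**Theorem 3.3.** *For every $m\ge2$ there are $c_m,\delta_m>0$ with the following property. For all $\delta\in(0,\delta_m]$, $\bar\eta\in(0,1]$ and $\bar\pi\in[0,1/m]$, some distribution with $m$ classes and $m$ binary attributes satisfies $\eta\le\tau\le\bar\eta$, $s^*\le\bar\eta$, $\pi_{\min}\ge\bar\pi$, and*
$$
\epsilon^*(\delta)\ge u^{(m-1)}+c_m\operatorname{arsinh}x(\bar\eta,\delta,\bar\pi).
$$

*Sketch of proof.* We start from $m-1$ exactly independent attributes whose biases form a martingale difference sequence. We then add a conditionally independent copy of the last one, and make these two attributes rare. See Appendix B.3. ∎

In this range, the worst value of $\epsilon^*(\delta)-u^{(m-1)}$, over all $d$ and all distributions with $\eta\le\bar\eta$ and $\pi_{\min}\ge\bar\pi$, is therefore
$$
\Theta_m\Big(\log\big(1+x(\bar\eta,\delta,\bar\pi)\big)\Big).
$$

### 3.4 Choice of the Measure of Independence

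One may ask whether $\epsilon_0$ can be expressed through $s^*$. This is possible when no group is much rarer than independence would predict, but not in general.

**Proposition 3.4.**

*(a) If $P\ge bQ$ and $P_y\ge bQ_y$ for all $y$, where $b>0$, then $\eta\le s^*/\sqrt{2b}$.*

*(b) For every integer $n\ge2$, there is a balanced binary classifier with $d=2n^2$, $s^*=0$, $u^M\le2.2/n$ and $\Pr(U>3)>1/50$.*

The proof is in Appendix B.4. Part (b) also shows that the equivalence between $s^*=0$ and independence, stated in [1, Section 3.2], requires a full-support assumption. The bounds $\epsilon_1$ and $\epsilon_2$ are unaffected by this.

## 4 Refined Inequalities by Grouping Attributes

The constants in $\epsilon_0$ are large. We now give a bound with small constants, at the cost of a worse dependence on $\delta$. It builds on the idea of auditing several attributes jointly [1, Section 4].

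For $S\subseteq[d]$, let $u_S^*$ be the intersectional unfairness with respect to $A_S$ alone, with $u^*_\emptyset=0$. Let $J_S=I(A;\hat Y\mid A_S)$.

**Theorem 4.1.** *For every $S\subseteq[d]$ and $\delta\in(0,1]$,*
$$
\epsilon^*(\delta)\le u_S^*+\sqrt{8J_S/\delta}+2J_S/\delta,\qquad J_S\le C(A\mid\hat Y)+\sum_{k\notin S}I(A_k;\hat Y).
$$
*Furthermore, some $S$ with $|S|\le m-1$ satisfies*
$$
J_S\le 2m(m-1)\,\tau+C(A\mid\hat Y).
$$

*Sketch of proof.* The tail bound is Markov's inequality for a convex function of the conditional information density. The set $S$ consists of the single attributes in the cell decomposition, now carried out under the true law. See Appendix C. ∎

In particular, every binary classifier satisfies
$$
\epsilon^*(\delta)\le u^M+\sqrt{8J/\delta}+2J/\delta\qquad\text{with } J=4\tau+\tau^2,
$$
whatever the number of attributes and the class imbalance.

## 5 Discussion

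The independence conditions under which marginal disparities add up also prevent more than $m-1$ of them from being present. We have determined how this degrades with dependence, up to constants depending on the number of classes.

Some limitations remain. Our upper and lower bounds on the remainder do not match as $m$ grows. The term $\epsilon_0$ is optimal in the worst case, but $\epsilon_1'$ or Theorem 4.1 may be smaller on a given distribution. Finally, $\eta$ and $\tau$ depend on the joint law, as $s^*$ does, and we have not studied their estimation.

## A Additional Elements on Measures of Dependence

We use the following standard facts. The distance $d_H$ is a metric and does not increase under maps. In particular, $|\sqrt{p(E)}-\sqrt{q(E)}|\le d_H(p,q)$ for every event $E$. Its square is subadditive over products, and $d_H^2\le\mathrm{KL}\le\chi^2$. Summing $(\sqrt p-\sqrt q)^2$ over the event concerned gives, for $s>0$,
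$$
p\Big(\big|\log\tfrac pq\big|>s\Big)\le\frac{d_H(p,q)^2}{(1-e^{-s/2})^2},\qquad p\Big(\log\tfrac pq<-s\Big)\le\frac{d_H(p,q)^2}{(e^{s/2}-1)^2}. \tag{3}
$$

### A.1 A pigeonhole principle for information

Let $V$ be a finite random variable jointly distributed with $\hat Y$. Define vectors in $\mathbb R^m$ by
$$
r_V(v)=\Big(\frac{\Pr(\hat Y=y\mid V=v)}{\sqrt{\pi_y}}\Big)_y,\qquad g_V(v)=r_V(v)-(\sqrt{\pi_y})_y.
$$
Then $g_V$ is orthogonal to the unit vector $(\sqrt{\pi_y})_y$, so $\|r_V\|^2=1+\|g_V\|^2$. Put
$$
G_V=\mathbb E\,\frac{g_Vg_V^\top}{\|r_V\|},\qquad T(V)=\operatorname{tr}G_V,\qquad D(V,W)=d_H\Big(\sum_y\pi_y\,p_{V|y}\otimes p_{W|y},\ p_V\otimes p_W\Big).
$$

**Lemma A.1.** *We have $I(V;\hat Y)\le T(V)$. Among any $m$ variables $V_1,\dots,V_m$, there are $j\ne k$ with*
$$
T(V_j)\,T(V_k)\le4(m-1)^2D(V_j,V_k)^2.
$$

*Proof.* Jensen's inequality, followed by $2\log t\le t-1/t$ for $t\ge1$, gives
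$$
I(V;\hat Y)\le\mathbb E\log\|r_V\|^2\le\mathbb E\big[\|r_V\|-\|r_V\|^{-1}\big]=T(V).
$$

The first law in $D(V,W)$ has density $f=\langle r_V,r_W\rangle=1+\langle g_V,g_W\rangle$ with respect to $p_V\otimes p_W$. We have $\max\{1,f\}\le\|r_V\|\|r_W\|$ and $(\sqrt f+1)^2\le4\max\{1,f\}$. Taking expectations under $p_V\otimes p_W$,
$$
\operatorname{tr}(G_VG_W)=\mathbb E\frac{(f-1)^2}{\|r_V\|\|r_W\|}\le4\,\mathbb E(\sqrt f-1)^2=4D(V,W)^2. \tag{4}
$$

We may assume that every $T(V_j)$ is positive. The matrices $H_j=G_{V_j}/T(V_j)$ are positive semidefinite with trace one, and their sum has rank at most $m-1$. Hence
$$
\sum_{j\ne k}\operatorname{tr}(H_jH_k)=\operatorname{tr}\Big[\Big(\sum_jH_j\Big)^2\Big]-\sum_j\operatorname{tr}(H_j^2)\ge\frac{m^2}{m-1}-m=\frac m{m-1}.
$$
One of the $m(m-1)$ terms is thus at least $(m-1)^{-2}$. Apply (4) to that pair. ∎

### A.2 Cells and sums of independent variables

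Call a nonnegative function $T$ on the subsets of $[d]$ *$\rho$-sparse* if $T(\emptyset)=0$ and any $m$ disjoint nonempty sets include two, $B$ and $B'$, with $T(B)T(B')\le\rho^2$. Call $B$ *light* if $T(B)\le\rho$.

**Lemma A.2.** *If $T$ is $\rho$-sparse, then $[d]$ can be partitioned into at most $m-1$ singletons and at most $m$ light sets. We call these parts cells.*

*Proof.* Scan $k=1,\dots,d$, keeping a current light set $B$ that is initially empty. If $B\cup\{k\}$ is light, add $k$ to $B$. Otherwise output $B$ and $\{k\}$, and restart from the empty set. At the end, output the current set.

The sets $B\cup\{k\}$ that cause restarts are disjoint and have $T>\rho$. By sparsity there are at most $m-1$ of them. ∎

**Lemma A.3.** *Let $T$ be $\rho$-sparse. Let $X_1,\dots,X_d$ be independent, with $X_k\le b_k$ and $b_k\ge0$. Let $b$ be the largest sum of at most $m-1$ of the $b_k$. Fix $s>0$, and call $B$ active if $\sum_{k\in B,\,k\le j}X_k>s$ for some $j$. Suppose that, for some $\kappa,\beta\ge0$,*
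$$
\Pr(B'\text{ is active})\le\kappa T(B)+\beta\qquad\text{whenever }B'\subseteq B.
$$
*Then*
$$
\Pr\Big(\sum_kX_k>b+(3m-2)s\Big)\le2m^2(\kappa^2\rho^2+2\beta).
$$

*Proof.* For $a,a'\ge0$,
$$
\min\{1,a+\beta\}\min\{1,a'+\beta\}\le\min\{1,a\}(a'+\beta)+\beta\le aa'+2\beta. \tag{5}
$$
Take the cells of Lemma A.2. For an active cell $B$, let $j$ be the first index at which its partial sum exceeds $s$. Call $B$ *twice active* if $\{k\in B:k>j\}$ is also active.

A singleton is never twice active. Conditioning on $j$ and using independence and (5), a light cell is twice active with probability at most $\kappa^2\rho^2+2\beta$. The same bound holds for the event that two given cells with $T(B)T(B')\le\rho^2$ are both active. There are at most $m+\binom{2m-1}2\le2m^2$ events of these two kinds.

Suppose that none of them occurs. By sparsity, at most $m-1$ cells are active. An inactive cell has sum at most $s$, and an active cell has sum at most $s+b_j+s$. The total is at most $b+(2m-1)s+(m-1)s$. ∎

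## B Proofs of Part 3

### B.1 Proof of Proposition 3.1

If $\eta=0$, then $D(A_j,A_k)=0$ for all $j\ne k$. By Lemma A.1, any $m$ attributes include one that is independent of $\hat Y$. For such an attribute, $u_k(y)=0$ for all $y$. By (1), $u^*=u_I=u^{(m-1)}$.

For the equality case we introduce a family that is used again in B.3. Let the classes be $1,\dots,m$, and fix $\theta\in(0,1)$. For $k\le m-1$, set
$$
f_k(y)=\begin{cases}0,&y<k,\\ \theta\,(\pi_{k+1}+\dots+\pi_m)/\pi_k,&y=k,\\ -\theta,&y>k.\end{cases}
$$
Then $\mathbb Ef_k(\hat Y)=0$. If $k<j$, then $f_k=-\theta$ wherever $f_j\ne0$. Consequently
$$
\mathbb E\prod_{k\in K}f_k(\hat Y)=0\qquad\text{for }\emptyset\ne K\subseteq[m-1]. \tag{6}
$$
Let the attributes be conditionally independent bits with $\Pr(A_k=1\mid\hat Y=y)=q_k(1+f_k(y))$, so that $\Pr(A_k=1)=q_k$. With $\xi_k(1)=1$ and $\xi_k(0)=-q_k/(1-q_k)$,
$$
e^{\ell_{k,y}}=1+f_k(y)\xi_k,\qquad \frac PQ=\sum_y\pi_y\prod_k\big(1+f_k(y)\xi_k\big). \tag{7}
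$$
For $d=m-1$, (6) gives $P=Q$, so $\eta=0$. Choose $\pi_y=2^{-\min\{y,m-1\}}$ and $q_k=1/2$. Then $u_k(y)=\log\frac{1+\theta}{1-\theta}$ for $y\ge k$, and $u_k(y)=0$ otherwise. Hence $u^*=(m-1)u^M$. ∎

### B.2 Proof of Theorem 3.2

If some $u_k(y)$ is infinite, all the claims are trivial. We therefore assume that every $Q_y$ is positive everywhere. We first prove (2).

**Step 1: a sparse set function.** Let $M=\sum_y\pi_yQ_y$. The laws $M$ and $P$ are the $A$-marginals of $\pi_yQ_y(a)$ and $\pi_yP_y(a)$, so $d_H(M,Q)\le\eta$.

Let $T(B)$ denote $T(A_B)$ computed under the law $\pi_yQ_y(a)$. Write superscripts for marginals. Under this law, for disjoint $B$ and $B'$,
$$
D(A_B,A_{B'})=d_H\big(M^{B\cup B'},M^B\otimes M^{B'}\big)\le(1+\sqrt2)\eta,
$$
by the triangle inequality through $Q^B\otimes Q^{B'}$. By Lemma A.1, $T$ is $\rho$-sparse with $\rho=5(m-1)\eta$.

**Step 2: events depending on one block.** Fix $y$ and $z$, and put $s=8z$. Let $E$ be a nonempty event depending only on $A_B$. Write $p=Q_y(E)$, $w=M(E)$ and $q=Q(E)$. We claim that
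$$
(\sqrt p-\sqrt q)^2\le\frac{3T(B)}{\pi_y}+2\eta^2, \tag{8}
$$
and that
$$
p\ge e^sq\quad\Longrightarrow\quad p\le\frac1{4\sinh^2z}\Big(\frac{3T(B)}{2\pi_y}+e^{6z}\eta^2\Big). \tag{9}
$$
Both statements are trivial for the empty event.

Let $\zeta=Q_y^B/M^B$, so that $\zeta\le1/\pi_y$. Then $\|g_{A_B}\|^2\ge\pi_y(\zeta-1)^2$ and $1+\pi_y(\zeta-1)^2\le2+\zeta$. The map $t\mapsto t/\sqrt{1+t}$ is increasing, so
$$
\frac{T(B)}{\pi_y}\ge\sum_{a_B\in E}\frac{(Q_y^B-M^B)^2}{\sqrt{M^B(2M^B+Q_y^B)}}\ge\frac{(p-w)^2}{\sqrt{w(2w+p)}}.
$$
The last step uses the Cauchy–Schwarz inequality twice. Since $\sqrt{2w+p}\le\frac32(\sqrt p+\sqrt w)$, we get
$$
(\sqrt p-\sqrt w)^2\big(1+\sqrt{p/w}\big)\le\frac{3T(B)}{2\pi_y}. \tag{10}
$$
Together with $|\sqrt w-\sqrt q|\le\eta$, this proves (8).

Now suppose that $p\ge e^sq$. If $\sqrt w\le e^{-2z}\sqrt p$, the left side of (10) is at least $p(1-e^{-2z})^2e^{2z}=4p\sinh^2z$. Otherwise,
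$$
\eta\ge\sqrt w-\sqrt q\ge(e^{-2z}-e^{-4z})\sqrt p=2e^{-3z}\sqrt p\,\sinh z.
$$
In both cases (9) follows.

We apply these bounds to first-passage events. For $B'\subseteq B$, let $E^\pm$ be the event that $\pm\sum_{k\in B',\,k\le j}\ell_{k,y}>s$ for some $j$. This partial sum is the log-likelihood ratio of $Q_y$ to $Q$ on the coordinates it involves. Splitting according to the first such $j$ therefore gives
$$
Q_y(E^+)\ge e^sQ(E^+),\qquad Q(E^-)\ge e^sQ_y(E^-). \tag{11}
$$

For the next two steps, write
$$
u=u^{(m-1)},\qquad R=\frac{\eta^2}{\pi_y^2\sinh^4z},\qquad \alpha=(P_y\otimes P_y)\big(i_y(A')-i_y(A)>u+6ms\big).
$$
By symmetry, (2) is equivalent to $\alpha\le32m^4R$. We repeatedly use $\sinh z\le e^z/2$ and $d_H(P_y,Q_y)^2\le\eta^2/\pi_y$.

**Step 3: the case $\pi_ye^{4z}\le4$.** Under $Q_y\otimes Q_y$, the variables $X_k=\ell_{k,y}(A_k')-\ell_{k,y}(A_k)$ are independent and at most $u_k(y)$. If $B'$ is active at level $2s$, then $A'\in E^+$ or $A\in E^-$.

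By (11), the first event is bounded by (9). The second is bounded by (8), (11) and $e^{4z}-1\ge4\sinh z$:
$$
Q_y(E^-)\le\frac{3T(B)/\pi_y+2\eta^2}{16\sinh^2z}.
$$
Lemma A.3 thus applies at level $2s$, with
$$
\kappa=\frac9{16\pi_y\sinh^2z},\qquad\beta=\frac{3e^{6z}\eta^2}{8\sinh^2z}.
$$
These satisfy $\kappa^2\rho^2\le8(m-1)^2R$ and $2\beta\le\frac3{16}(\pi_ye^{4z})^2R\le3R$.

Let $F=\{\ell_y(A')-\ell_y(A)>u+(6m-4)s\}$. Passing from $Q_y\otimes Q_y$ to $P_y\otimes P_y$ through the Hellinger distance,
$$
(P_y\otimes P_y)(F)\le2(Q_y\otimes Q_y)(F)+\frac{4\eta^2}{\pi_y}\le4m^2\big(8(m-1)^2+3\big)R+R.
$$
By (1), the event defining $\alpha$ implies either $F$ or one of
$$
L_y(A')>s,\qquad L_y(A)<-s,\qquad L(A')<-s,\qquad L(A)>s.
$$
By (3) and $P_y\le P/\pi_y$, these four events have total probability at most
$$
P_y(|L_y|>s)+P_y(|L|>s)\le\frac{\eta^2}{\pi_y(1-e^{-4z})^2}\le\frac{\pi_ye^{4z}}{16}R\le\frac R4.
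$$
Here we used $16\sinh^4z=e^{4z}(1-e^{-2z})^4\le e^{4z}(1-e^{-4z})^2$. Altogether,
$$
\alpha\le\Big(32m^2(m-1)^2+12m^2+\tfrac54\Big)R\le32m^4R.
$$

**Step 4: the case $\pi_ye^{4z}>4$.** Now $e^{4z}>4$ and $i_y\le\log(1/\pi_y)<4z$. Therefore
$$
\alpha\le P_y(L_y<-s)+P_y(F'),\qquad F'=\{i_y<-u-6ms+4z,\ L_y\ge-s\}.
$$
By (3), the first term is at most $\eta^2/(\pi_y(e^{4z}-1)^2)\le R$.

Under $Q$, the variables $X_k=-\ell_{k,y}(A_k)$ are independent. They are at most $u_k(y)$, because $\max\ell_{k,y}\ge0$. By (8) and (11),
$$
Q(E^-)\le\frac{3T(B)/\pi_y+2\eta^2}{(1-e^{-4z})^2}\le\frac{6T(B)}{\pi_y}+4\eta^2.
$$
Lemma A.3 at level $s$ gives
$$
Q\big(-\ell_y>u+(3m-2)s\big)\le1800\,m^4\eta^2/\pi_y^2.
$$
On $F'\cap\{L\le s\}$ we have $P\le e^sQ$ and, by (1),
$$
-\ell_y>u+48mz-20z\ge u+(3m-2)s.
$$
Also $P(L>s)\le2\eta^2$ by (3). Hence $P(F')\le2000\,m^4e^{8z}\eta^2/\pi_y^2$.

On $F'$ we have $P_y=e^{i_y}P\le e^{-92z}P$, since $m\ge2$. As $e^{-80z}<4^{-20}$, it follows that
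$$
P_y(F')\le2000\,m^4e^{-84z}\eta^2/\pi_y^2\le m^4R.
$$
Thus $\alpha\le(1+m^4)R$, which completes the proof of (2).

**Step 5: the bound $\epsilon_0$.** If $\eta=0$, let $z\downarrow0$ in (2). Otherwise choose $z$ so that $\sinh z=(2m)^{3/2}x(\eta,\delta,\pi_{\min})$.

A class with $\pi_y\le\delta/m$ contributes at most $\delta/m$ to $\Pr(U>\epsilon_0)$. Every other class has $\pi_y\ge\max\{\pi_{\min},\delta\}/m$. By (2), it contributes at most
$$
\frac{64m^4\eta^2}{\pi_y\sinh^4z}=\frac{\delta\max\{\pi_{\min},\delta\}}{m^2\pi_y}\le\frac\delta m.
$$
Summing over the $m$ classes gives $\Pr(U>\epsilon_0)\le\delta$.

**Step 6: the bounds $\epsilon_1'$ and $\epsilon_2'$.** Let $W=L_{\hat Y}(A)-L(A)$, and define $W'$ from $A'$ in the same way. Then $\mathbb EW=-\gamma$ and $\operatorname{Var}W\le(\sigma+\sigma_c)^2$.

By (1), $U\le u_I+|W-W'|$. Moreover,
$$
\mathbb E(W-W')^2=2\,\mathbb E\operatorname{Var}(W\mid\hat Y)\le2(\sigma+\sigma_c)^2.
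$$
Markov's inequality gives $\epsilon_1'$.

Since $i_y\le\log(1/\pi_y)$, we also have $U\le\bar u-\min\{W,W'\}$. By Cantelli's inequality, each of $W$ and $W'$ falls below $-\gamma-(\sigma+\sigma_c)\sqrt{2/\delta-1}$ with probability at most $\delta/2$. This gives $\epsilon_2'$. ∎

### B.3 Proof of Theorem 3.3

**Construction.** Put
$$
q_0=\frac1{16m},\qquad c=\frac{q_0^{m/2}}3\le\frac1m,\qquad\delta_m=\Big(\frac{q_0^m}{6m}\Big)^2.
$$
Let $x=x(\bar\eta,\delta,\bar\pi)\le\delta^{-1/2}$, and set
$$
\lambda=\operatorname{arsinh}x,\qquad t=c\lambda,\qquad\theta=1-e^{-t},\qquad\Lambda=2\delta e^{mt}q_0^{-m}.
$$
Since $e^{mt}\le e^\lambda\le1+2x\le3\delta^{-1/2}$, we have $\Lambda\le1/m$.

Give class $m$ probability $p=\max\{\bar\pi,\Lambda\}\le1/m$, and split the remaining mass equally among the other classes. Then $\pi_{\min}=p\ge\bar\pi$. Use the family of B.1 with one more attribute, defined by $f_m=f_{m-1}$. Take $q_k=q_0$ for $k\le m-2$, and
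$$
q_{m-1}=q_m=q:=q_0\sqrt{\Lambda/p}\le q_0.
$$
We have $f_k(k)\le(m-k)\theta$ for $k\le m-1$, so all conditional probabilities lie in $(0,1)$. Also $|\xi_k(0)|\le2q_0$, $\mathbb E_Q\xi_k=0$ and $\mathbb E_Q\xi_k^2\le2q_k$.

**Dependence.** By construction $P_y=Q_y$. By (6), a nonconstant term in the expansion of (7) vanishes unless it contains both indices $m-1$ and $m$. Thus
$$
\frac PQ=1+v\,\xi_{m-1}\xi_m\prod_{k\le m-2}(1-\theta\xi_k),\qquad v=\mathbb Ef_{m-1}(\hat Y)^2\le2p\theta^2. \tag{12}
$$
Using $(1+2q_0)^{m-2}\le2$ and $\theta\le t$,
$$
\chi^2(P\|Q)\le32p^2q^2\theta^4\le p\Lambda t^4\le4q_0^{-2m}\,\delta\max\{\bar\pi,\delta\}\,\big(te^{mt/2}\big)^4.
$$
Now $te^{mt/2}\le c\lambda e^{\lambda/2}\le c(e^\lambda-1)\le2cx$. Hence $\chi^2(P\|Q)\le\frac{64}{81}\bar\eta^2$, and so $\tau\le\bar\eta$. The inequality $a\log^2a\le(a-1)^2$ also gives $s^{*2}=\sigma^2\le\chi^2(P\|Q)\le\bar\eta^2$.

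**Marginal unfairness.** Let $t'=t\,(1+\frac1{4m})$. By (7):

- if $f_k(y)=-\theta$, then $u_k(y)=t+\log(1+\theta|\xi_k(0)|)\in[t,t']$;
- if $f_k(y)=f\ge0$, then $u_k(y)=\log(1+f)-\log(1-f|\xi_k(0)|)\le f\,(1+\frac1{4m})$.

For $y\le m-2$, the sum over all attributes is therefore at most $(y-1)t'+(m-y)t'$. For $y\ge m-1$, each term is at most $t'$. Hence
$$
u^{(m-1)}\le(m-1)t'\le(m-1)t+t/4.
$$

**Intersectional unfairness.** The event $\{\hat Y=m,\ A=\mathbf 1,\ A'=\mathbf 0\}$ has probability at least
$$
p\,q_0^{m-2}q^2e^{-mt}(1-mq_0)=\tfrac{15}8\delta>\delta.
$$
By (12), $L(\mathbf 1)\ge0$ and $L(\mathbf 0)\le8q_0^2v\le t/4$. On this event, (1) gives
$$
U\ge\sum_ku_k(m)-L(\mathbf 0)+L(\mathbf 1)\ge mt-t/4\ge u^{(m-1)}+t/2.
$$
The theorem follows with $c_m=c/2$. ∎

### B.4 Proof of Proposition 3.4

(a) Let $Z=e^{-L/2}$ under $P$. The laws $P$ and $Q$ have the same support, so $\mathbb EZ^2=1$. Therefore
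$$
d_H(P,Q)^2=2(1-\mathbb EZ)\le2\big(1-(\mathbb EZ)^2\big)=2\operatorname{Var}Z\le\frac{\sigma^2}{2b}.
$$
The last step holds because $t\mapsto e^{-t/2}$ is $\frac1{2\sqrt b}$-Lipschitz on $[\log b,\infty)$. The same argument applies to the laws $\pi_yP_y(a)$ and $\pi_yQ_y(a)$, with $\sigma_c$ in place of $\sigma$. Conclude with $\sigma+\sigma_c\le s^*$.

(b) Write $\Sigma(a)=\sum_ka_k$, and let $A$ be uniform on $\{a\in\{\pm1\}^d:|\Sigma(a)|=2n\}$. The function $\tanh(2n\beta)/n-\tanh\beta$ is positive for small $\beta>0$ and negative for large $\beta$. Let $\beta$ be a positive root, and put $t=2n\beta$. For $y=\pm1$, define
$$
\Pr(\hat Y=y\mid A=a)=\frac{e^{y\beta\Sigma(a)}}{2\cosh t}.
$$
By symmetry, $\hat Y$ and each $A_k$ are uniform, and $\mathbb E[A_k\mid\hat Y=y]=y\tanh(t)/n=y\tanh\beta$. Hence $Q_y(a)=e^{y\beta\Sigma(a)}/(2\cosh\beta)^d$. Both $L(A)$ and $L_{\hat Y}(A)$ are thus constant, so $s^*=0$.

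Next, $\beta\le\operatorname{artanh}(1/n)\le1.1/n$. This gives $u^M=2\beta\le2.2/n$ and $t\le2.2$. Also $t\ge2n\tanh\beta=2\tanh t$, which forces $t>3/2$. Finally, $U=2t>3$ whenever $\Sigma(A)\ne\Sigma(A')$. That event has probability $1/(2\cosh^2t)>1/50$. ∎

## C Proof of Theorem 4.1

**Tail bound.** Let
$$
Z=\log\frac{p_{\hat Y\mid A}(\hat Y\mid A)}{p_{\hat Y\mid A_S}(\hat Y\mid A_S)},
$$
and define $Z'$ from $A'$ in the same way. Then $U\le u_S^*+|Z|+|Z'|$, $\mathbb EZ=J_S$ and $\mathbb Ee^{-Z}\le1$. If $J_S=0$, then $Z=0$ almost surely and we are done.

Otherwise, let $\varphi(t)=e^{-t}-1+t$. This function is nonnegative, convex and increasing on $[0,\infty)$, and it satisfies $\varphi(|t|)\le\varphi(t)$. Hence
$$
\mathbb E\,\varphi\Big(\frac{|Z|+|Z'|}2\Big)\le\mathbb E\,\varphi(Z)\le J_S.
$$
For $t\ge0$ we have $\varphi(t)\ge t^2/(2+t)$. At $t=\sqrt{2J_S/\delta}+J_S/\delta$, this is at least $J_S/\delta$. Markov's inequality gives $\Pr(|Z|+|Z'|>2t)\le\delta$.

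**Bounds on $J_S$.** For any partition $B_1,\dots,B_n$ of $[d]\setminus S$, subadditivity of entropy gives
$$
\begin{aligned}
J_S&\le\sum_jH(A_{B_j})-H(A\mid\hat Y)+H(A_S\mid\hat Y)\\
&=\sum_jI(A_{B_j};\hat Y)+\Big[\sum_jH(A_{B_j}\mid\hat Y)+H(A_S\mid\hat Y)-H(A\mid\hat Y)\Big]\\
&\le\sum_jI(A_{B_j};\hat Y)+C(A\mid\hat Y).
\end{aligned} \tag{13}
$$
Taking singletons proves the first bound on $J_S$.

Now compute $T(B)=T(A_B)$ under the true law. For disjoint $B$ and $B'$, the triangle inequality through the law of $(A_B,A_{B'})$ and $d_H^2\le\mathrm{KL}$ give
$$
D(A_B,A_{B'})\le\sqrt{I(A_B;A_{B'}\mid\hat Y)}+\sqrt{I(A_B;A_{B'})}\le\tau.
$$
The last step holds because, again by subadditivity of entropy, the mutual information between two disjoint blocks is at most the total correlation.

By Lemma A.1, $T$ is $\rho$-sparse with $\rho=2(m-1)\tau$. Let $S$ be the union of the at most $m-1$ singletons of Lemma A.2. Each of the at most $m$ light cells satisfies $I(A_B;\hat Y)\le T(B)\le\rho$. Substituting these cells in (13) completes the proof. ∎
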